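# The Optimal Adversarial Star Body Regularizer for Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial regularization learns a regularizer for an inverse problem by training a 1-Lipschitz critic to separate clean data from corrupted data. Leong, O'Reilly and Soh identified the optimal critic among gauges of star bodies of fixed volume under three hypotheses: regular densities, a pointwise containment between the two distributions, and a candidate solution that happens to be 1-Lipschitz. We remove all three. For any two distributions with finite first moments, the optimal bodies up to a critical volume are unique, and they are the superlevel sets of one function given by a max–min formula. For a nonzero loss, the critical volume is infinite as soon as the mean norm of the clean data is at least that of the corrupted data. This covers noiseless linear inverse problems. We also characterize the optimal body by a transport condition on the sphere and find its sharp stability exponent. Finally, in dimension $d\ge4$ the body learned from $N$ samples converges in the radial metric at the rate $N^{-1/(d(d-1))}$, and no estimator improves on this by more than a logarithmic factor.

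## 1 Introduction

In an inverse problem one estimates a signal $x\in\mathbb R^d$ from incomplete or noisy measurements. Variational methods do so by adding a regularizer to a data-fit term, and the regularizer is now often learned. The adversarial framework of Lunz, Öktem and Schönlieb [9] starts from a distribution $\mathcal D_r$ of clean signals and a distribution $\mathcal D_n$ of poor reconstructions. It seeks a 1-Lipschitz function that is small on the first and large on the second.

To understand what this procedure learns, Leong, O'Reilly and Soh [6] restricted the critic to gauges $\|x\|_K=\inf\{t>0:x\in tK\}$ of star bodies. Let $\mathcal S^d(1)$ be the set of star bodies with 1-Lipschitz gauge. With a volume normalization, the problem is

$$\min_{K\in\mathcal S^d(1),\ \operatorname{vol}(K)=v}F(K),\qquad F(K):=\mathbb E_{\mathcal D_r}\|x\|_K-\mathbb E_{\mathcal D_n}\|x\|_K. \tag{1}$$

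They take $v=1$. By dilation, varying $v$ is the same as varying the Lipschitz bound. Their main theorem [6, Theorem 3] uses the following hypotheses.

- **(H1)** The distributions have densities $p_r,p_n$, and the functions $w_i(u)=\int_0^\infty t^dp_i(tu)\,dt$, $i=r,n$, are continuous on the sphere.
- **(H2)** Containment holds: $w:=w_r-w_n>0$ in every direction.
- **(H3)** The dilate of volume $v$ of the body $L_{r,n}$ with radial function $w^{1/(d+1)}$ lies in $\mathcal S^d(1)$.

Under (H1) and (H2), this dilate uniquely minimizes $F$ among all star bodies of volume $v$. Under (H3) it therefore solves (1).

Each hypothesis excludes a basic case. (H1) fails for empirical distributions and for pseudo-inverse reconstructions in underdetermined problems. (H2) fails if the corrupted data dominate in even one direction. (H3) says that the Lipschitz constraint has no effect. Relaxing (H1) and (H2) is posed as an open problem in [6].

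### 1.1 Our contributions

1. We solve (1) for arbitrary distributions with finite first moments, at every volume up to a critical value $v_c$ (Theorem 1). If $v_c$ is finite, the solution at $v_c$ already minimizes $F$ over all of $\mathcal S^d(1)$. For a nonzero loss, uniqueness at *every* volume follows from the single inequality $\mathbb E_{\mathcal D_r}|x|\ge\mathbb E_{\mathcal D_n}|x|$. This is the non-strict spherical average of (H2).
2. We give a necessary and sufficient optimality condition in terms of optimal transport (Theorem 2). It shows where the formula of [6] survives, and it yields explicit solutions. We also characterize the solution of the Lipschitz-penalized problem of [7] (Corollary 1).
3. We show that the solution is Hölder continuous in the Wasserstein distance with sharp exponent $1/(d+1)$ (Theorem 3). For $d\ge4$ we determine the minimax rate for learning it, up to a logarithm (Theorem 4).

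Section 2 describes the optimal body and Section 3 gives the quantitative results. Section 4 discusses what remains open. Full proofs are in Appendix A.

### 1.2 Related work

The use of Lutwak's dual mixed volume inequality [10] to find optimal regularizers began with [8], for a single distribution. It was carried to critic-based losses in [6], and to other degrees of homogeneity in [21]. In the finite-data regime, [6] proves subsequential convergence without a rate. Generalization bounds for a related model appear in [12].

The closest later works are [7] and [11]. The first studies distributionally robust star regularizers for general distributions through convex duality, and also revisits the adversarial loss. It shows that Wasserstein robustness leads to a Lipschitz penalty, and notes that this penalty makes minimizers hard to characterize. The second proves uniqueness, KKT conditions and quadratic growth for *convex* bodies and one distribution. Like [11], we use convexity of the volume as a function of the gauge. Here the loss is signed and the bodies are nonconvex. We rely on the fact that $\mathcal S^d(1)$ is closed under both unions and intersections.

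Several tools come from other areas. The max–min formula is modeled on isotonic regression [14], and the lattice comparison behind it is classical [17]. The link between Lipschitz constraints and transport is familiar from sandpile models [4] and regularized divergences [16]. Our upper rate uses heat smoothing of empirical measures [1, 2] and a De Giorgi-type iteration [5]. Our lower rate is a reduction from tolerant testing [3, 19], a strategy used for Wasserstein distances in [13]. Sup-norm rates for Lipschitz least squares regression, a different model with different rates, are obtained by local perturbations in [22].

### 1.3 Notation

Throughout, $d\ge2$ and $|\cdot|$ is the Euclidean norm. The unit ball $B^d$ has volume $\kappa_d$. The unit sphere $\mathbb S$ carries surface measure $\sigma$ and geodesic distance $\angle$. Norms of functions are taken on $\mathbb S$. We write $W_1$ for the 1-Wasserstein distance.

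A star body $K$ has a positive continuous radial function $\rho_K=1/\|\cdot\|_K$ on $\mathbb S$, and $\operatorname{vol}(K)=\frac1d\int\rho_K^d\,d\sigma$. The radial metric is $\delta(K,L)=\|\rho_K-\rho_L\|_\infty$. We have $K\in\mathcal S^d(1)$ if and only if $K$ is star-shaped about every point of $B^d$ [15]. So (1) is nontrivial only for $v>\kappa_d$, which we assume.

We identify functions on $\mathbb S$ with their positively 1-homogeneous extensions. All distributions have finite first moments. Define a finite signed measure $\mu$ on $\mathbb S$, and its total mass $\Delta$, by

$$\int g\,d\mu=\mathbb E_{\mathcal D_r}g(x)-\mathbb E_{\mathcal D_n}g(x),\qquad \Delta=\mu(\mathbb S)=\mathbb E_{\mathcal D_r}|x|-\mathbb E_{\mathcal D_n}|x|.$$

Then $F(K)=\int\|u\|_K\,d\mu$. When densities exist, $\mu=w\sigma$.

## 2 Adversarial Regularization without Containment

When densities exist, polar coordinates give $F(L)-F(K)=\int_{K\setminus L}w(x)\,dx$ for $L\subseteq K$, where $w(x)=\int_0^\infty t^d(p_r-p_n)(tx)\,dt$. The solution in [6] is a superlevel set of $w$. In general we replace $w$ by a max–min of its averages:

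$$w_*(x):=\sup_{K\ni x}\ \inf_{L\subseteq K,\ x\notin L}\ \frac{F(L)-F(K)}{\operatorname{vol}(K)-\operatorname{vol}(L)}. \tag{2}$$

Here $K$ and $L$ range over $\mathcal S^d(1)$, and $\inf\emptyset=\infty$. This definition needs no densities. Put

$$K_\lambda:=\{w_*\ge\lambda\}\quad(\lambda>0),\qquad v_c:=\operatorname{vol}\{w_*>0\}.$$

### 2.1 Existence and uniqueness of minimizers

**Theorem 1.** *Let $\mathcal D_r$ and $\mathcal D_n$ be any distributions on $\mathbb R^d$ with finite first moments.*

*(a) For each $\lambda>0$, the set $K_\lambda$ belongs to $\mathcal S^d(1)$ and is the unique minimizer there of $F+\lambda\operatorname{vol}$.*

*(b) Problem (1) has a solution for every $v>\kappa_d$. If $v<v_c$, the solution is unique and equals $K_\lambda$ for some $\lambda>0$. It remains the unique solution under the constraint $\operatorname{vol}(K)\le v$.*

*(c) We have $v_c<\infty$ if and only if $F$ attains its infimum over $\mathcal S^d(1)$. In that case the closure of $\{w_*>0\}$ is a minimizer of volume $v_c$, and it is contained in every other minimizer.*

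*(d) If $\Delta\ge0$ and $\mu\ne0$, then $v_c=\infty$. Thus (1) has a unique solution at every volume, and these solutions are nested.*

*Proof sketch.* The functional $F+\lambda\operatorname{vol}$ is strictly convex in the gauge. Comparing its minimizer with unions and intersections gives (2). For (d), subtracting a multiple of $|x|$ from a gauge lowers its Lipschitz constant. Rescaling then strictly improves any supposed minimizer of $F$. See Section A.2.

**Remark 1 (Sharpness of the moment condition).** Let $\mathcal D_r$ and $\mathcal D_n$ be uniform on centered spheres of radii $a<b$. Then $\mu$ is a negative multiple of $\sigma$, so $v_c=\kappa_d$. By Jensen's inequality, the centered ball is the unique *maximizer* of $F$ at each volume. A solution of (1) is therefore not a centered ball, and its rotations give infinitely many solutions. So (d) fails for every negative value of $\Delta$, and uniqueness in (b) does not extend beyond $v_c$ in general.

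**Remark 2 (Inverse problems).** For noiseless measurements $y=\mathcal Ax$, the choice in [9] is the law $\mathcal D_n$ of $\mathcal A^\dagger\mathcal Ax$ with $x\sim\mathcal D_r$. The map $\mathcal A^\dagger\mathcal A$ is an orthogonal projection, so $\Delta>0$ unless it recovers $x$ almost surely. Part (d) thus applies to every prior and every linear forward model, apart from this trivial case. The smoothing and reweighting proposed in [6] are not needed.

**Remark 3 (Role of the Lipschitz constraint).** Suppose $\mu\ne0$ and $K$ minimizes $F$ among *all* star bodies of unit volume. Differentiating the dilation-invariant functional $F\cdot\operatorname{vol}^{1/d}$ in the gauge gives $\mu=c\rho_K^{d+1}\sigma$. If $c<0$, Lutwak's inequality (6) below makes $K$ the unique maximizer. Hence $c>0$. Without the Lipschitz constraint, a minimizer therefore exists only if $\mu$ has a positive continuous density.

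**Remark 4 (A correction).** Theorem 1 of [6] asserts that $F$ always attains its infimum over $\mathcal S^d(1)$. Its proof uses $F\ge W_1(\mathcal D_r,\mathcal D_n)$, whereas duality gives $F\ge-W_1(\mathcal D_r,\mathcal D_n)$. The assertion fails under (H2), since then $F>0$ and $F(tK)=F(K)/t$. Part (c) gives the exact criterion.

### 2.2 Minimization via optimal transport

For $K\in\mathcal S^d(1)$, define the *angle function* $\theta_K(u)=\arccos\|u\|_K$ on $\mathbb S$. The angle functions are exactly the 1-Lipschitz maps $(\mathbb S,\angle)\to[0,\pi/2)$ (Lemma 1). The next result says that the optimal one is a Kantorovich potential.

**Theorem 2.** *Let $\lambda>0$, $K\in\mathcal S^d(1)$ and $\theta=\theta_K$. Let $\eta=\mu-\lambda\rho_K^{d+1}\sigma$ have Jordan decomposition $\eta^+-\eta^-$. Then $K=K_\lambda$ if and only if*

*(i) $\eta^+(\{\theta=0\})=0$, and*

*(ii) the measures $\sin\theta\cdot\eta^+$ and $\sin\theta\cdot\eta^-$ have a coupling concentrated on the pairs $(u,u')$ with $\theta(u)-\theta(u')=\angle(u,u')$.*

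Under (H1)–(H3), the dilate of $L_{r,n}$ has $\eta=0$ for a suitable $\lambda$. This recovers the solution of [6].

**Remark 5 (Shape of the boundary).** The pairs in (ii) are almost surely distinct, because $\eta^+$ and $\eta^-$ are mutually singular. The proof shows that each pair spans a segment of $\partial K$ whose line is tangent to $B^d$. So $\eta$ vanishes outside the directions in which $\partial K$ touches $B^d$ or contains such a segment. When densities exist, the formula $\rho_K^{d+1}=w/\lambda$ holds in almost every remaining direction.

The same bodies solve the penalized problem that arises from Wasserstein robustness in [7].

**Corollary 1.** *Let $P\ne\delta_0$ and $\varepsilon>0$, and form $K_\lambda$ from $(\mathcal D_r,\mathcal D_n)=(P,\delta_0)$. There is a $\lambda>0$ with $d\lambda\operatorname{vol}(K_\lambda)-F(K_\lambda)=\varepsilon$. The unit-volume dilate of this $K_\lambda$ is the unique minimizer of $\mathbb E_P\|x\|_K+\varepsilon\operatorname{Lip}(\|\cdot\|_K)$ among all star bodies of unit volume.*

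### 2.3 Examples

**Example 1 (Isotropic prior, any forward model).** Let $\mathcal D_r\ne\delta_0$ be rotation invariant. Take $\mathcal D_n$ as in Remark 2, where $\mathcal A$ has row space $E$ and $0<\dim E<d$. Then $\mu=c(\sigma-b\sigma_E)$, where $c>0$, $b=\int\cos\angle(u,E)\,d\sigma$, and $\sigma_E$ is the uniform probability measure on $E\cap\mathbb S$. Given $\beta\in(0,\pi/2)$, set

$$\theta(u)=\min\{\alpha+\angle(u,E),\ \beta\},$$

where $\alpha\in(0,\beta)$ solves

$$\int\sin\theta\,\Big(1-\frac{\cos^{d+1}\beta}{\cos^{d+1}\theta}\Big)\,d\sigma=b\sin\alpha. \tag{3}$$

A solution exists because the left side is larger at $\alpha=0$ and smaller at $\alpha=\beta$.

We claim that $\cos\theta$ is the gauge of $K_\lambda$ for $\lambda=c\cos^{d+1}\beta$. Condition (i) is vacuous. The measure $\eta^+$ lives on $\{\angle(u,E)<\beta-\alpha\}$, and $\eta^-=cb\,\sigma_E$. Send each $u$ to its nearest point in $E\cap\mathbb S$. By symmetry and (3), this is a coupling as in (ii).

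As $\beta$ varies, all volumes occur. The optimal body is a ball with a groove cut along the row space.

**Example 2 (Finitely many clean signals).** Let $\mathcal D_r$ be supported on nonzero points with directions $u_1,\dots,u_N$, and let $\mathcal D_n$ be arbitrary. If $\theta$ is the angle function of $K_\lambda$, then $\max_i(\theta(u_i)-\angle(u,u_i))_+$ is an angle function that is at most $\theta$ and agrees with it at each $u_i$. Passing to it increases neither $F$ nor the volume, so it equals $\theta$ by Theorem 1(a). Hence

$$K_\lambda=\bigcup_{i=1}^N\operatorname{conv}\big(B^d\cup\{t_iu_i\}\big)\quad\text{for some }t_1,\dots,t_N\ge1.$$

## 3 Stability and the Finite-Data Regime

Fix $v>\kappa_d$. When $\Delta>0$, write $K_*$ for the unique solution of (1).

**Theorem 3.** *Suppose $\Delta>0$. There are $c,C>0$, depending only on $d$ and $v$, such that every $K\in\mathcal S^d(1)$ of volume $v$ satisfies*

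$$F(K)-F(K_*)\ge c\,\Delta\,\delta(K,K_*)^{d+1}. \tag{4}$$

*Consequently, if $K_*'$ solves (1) for another pair $(\mathcal D_r',\mathcal D_n')$, then*

$$\delta(K_*',K_*)\le C\left(\frac{W_1(\mathcal D_r,\mathcal D_r')+W_1(\mathcal D_n,\mathcal D_n')}{\Delta}\right)^{1/(d+1)}. \tag{5}$$

*For every $d$ and $v$, the exponent in (5) cannot be increased, even for distributions supported in $2B^d$ with $\Delta\ge1/3$.*

Now suppose we observe $N$ independent samples from each distribution. Let $\widehat K$ be any measurable choice of solution of (1) for the two empirical distributions. For $0<\Delta_0\le1/3$, let $\mathcal P$ be the set of pairs with $\Delta\ge\Delta_0$ and $\mathbb E_{\mathcal D_i}|x|^2\le2$ for $i=r,n$.

**Theorem 4.** *Let $d\ge4$. There are $c,C>0$, depending only on $d$, $v$ and $\Delta_0$, such that for all large $N$,*

$$\sup_{\mathcal P}\mathbb E\,\delta(\widehat K,K_*)\le CN^{-\frac1{d(d-1)}},\qquad \inf_{\widetilde K}\sup_{\mathcal P}\mathbb E\,\delta(\widetilde K,K_*)\ge c\,(N\log N)^{-\frac1{d(d-1)}}.$$

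*The infimum is over all estimators.*

*Proof sketch.* Combining (4) with uniform convergence gives only the exponent $1/((d+1)(d-1))$. To do better, we show that two gauges can exchange mass on the set where their angle functions differ by more than $t$, and both stay 1-Lipschitz (Lemma 3). This localizes the optimality conditions, and an iteration over $t$ gives the upper bound. The lower bound encodes a hard testing problem in nearby pairs of clean and corrupted points. See Sections A.3 and A.4.

## 4 Discussion

Under the Lipschitz constraint, neither densities nor containment are needed to identify the optimal star body regularizer. Up to the critical volume it is a superlevel set of $w_*$. It departs from the formula of [6] only where the constraint is tight.

**Limitations and future work.** If $\Delta<0$, as in denoising, $v_c$ may be finite. Theorem 1 then gives the solution for $v\le v_c$, including a global minimizer of $F$. For $v>v_c$ we prove only existence, and uniqueness can fail. Theorem 4 leaves a logarithmic gap and does not cover $d=2,3$. Its lower bound shows that substantially faster rates require further assumptions on the data.

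## References

[1] L. Ambrosio, F. Stra, D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173, 2019.

[2] S. Bobkov, M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab.* 31, 2021.

[3] C. Canonne, A. Jain, G. Kamath, J. Li. The price of tolerance in distribution testing. *COLT*, 2022. arXiv:2106.13414.

[4] L. C. Evans, M. Feldman, R. Gariepy. Fast/slow diffusion and collapsing sandpiles. *J. Differential Equations* 137, 1997.

[5] M. Giaquinta, E. Giusti. On the regularity of the minima of variational integrals. *Acta Math.* 148, 1982.

[6] O. Leong, E. O'Reilly, Y. S. Soh. The star geometry of critic-based regularizer learning. *NeurIPS*, 2024. Numbering follows arXiv:2408.16852.

[7] O. Leong, E. O'Reilly, Y. S. Soh. Optimal regularization under uncertainty: distributional robustness and convexity constraints. arXiv:2510.03464.

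[8] O. Leong, E. O'Reilly, Y. S. Soh, V. Chandrasekaran. Optimal regularization for a data source. arXiv:2212.13597.

[9] S. Lunz, O. Öktem, C.-B. Schönlieb. Adversarial regularizers in inverse problems. *NeurIPS*, 2018.

[10] E. Lutwak. Dual mixed volumes. *Pacific J. Math.* 58, 1975.

[11] N. Metya, O. Leong, Y. S. Soh. Gradient flows over convex bodies for learning optimal regularizers. arXiv:2611.16142.

[12] C. Newman, O. Leong. The geometry of anisotropic dilation for optimal regularization. arXiv:2610.09310.

[13] J. Niles-Weed, P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* 28, 2022.

[14] T. Robertson, F. T. Wright, R. L. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.

[15] A. M. Rubinov. Radiant sets and their gauges. In *Quasidifferentiability and Related Topics*, 2000.

[16] D. Terjék. Moreau–Yosida $f$-divergences. *ICML*, 2021.

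[17] D. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.* 26, 1978.

[18] F. Toranzos. Radial functions of convex and star-shaped bodies. *Amer. Math. Monthly* 74, 1967.

[19] G. Valiant, P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

[20] C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

[21] Y. Zhang, O. Leong. Learning difference-of-convex regularizers for inverse problems: a flexible framework with theoretical guarantees. arXiv:2502.00240.

[22] Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358.

## A Proofs

### A.1 Preliminaries on Lipschitz gauges

Call $f$ *admissible* if it is the gauge of a body in $\mathcal S^d(1)$. This means that $f>0$ on $\mathbb S$ and its extension is 1-Lipschitz on $\mathbb R^d$. We write $F(f)$ and $\operatorname{vol}(f)$ for the values at that body, and set $J_\lambda=F+\lambda\operatorname{vol}$. Admissible functions satisfy $f\le1$ on $\mathbb S$. They form a convex set that is closed under maxima and minima.

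We use Lutwak's inequality [10]. For star bodies $K$ and $L$,

$$\frac1d\int\rho_L^{d+1}\rho_K^{-1}\,d\sigma\ge\operatorname{vol}(L)^{(d+1)/d}\operatorname{vol}(K)^{-1/d}, \tag{6}$$

with equality exactly for dilates.

Part (a) of the next lemma is essentially in [8]. Part (b) is a pointwise form of a classical Lipschitz bound for radial functions [18].

**Lemma 1.** *(a) If $f$ is admissible and $\operatorname{vol}(f)\le v$, then $f\ge1/R$ on $\mathbb S$, where $R=dv/\kappa_{d-1}$. These functions form a compact subset of $C(\mathbb S)$. For two of them, with bodies $K$ and $K'$, we have $\|f-f'\|_\infty\le\delta(K,K')\le R^2\|f-f'\|_\infty$.*

*(b) A function $f$ is admissible if and only if $f=\cos\theta$ for a 1-Lipschitz $\theta:(\mathbb S,\angle)\to[0,\pi/2)$.*

*(c) If $f$ is admissible and $0<a<\min_{\mathbb S}f$, then $(f-a|x|)/\sqrt{1-a^2}$ is admissible. Hence so is $f-a|x|$.*

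*Proof.* (a) The body $K$ contains the cone with base $B^d\cap u^\perp$ and apex $\rho_K(u)u$. This cone has volume $\kappa_{d-1}\rho_K(u)/d$, so $\rho_K\le R$. The other claims follow from Arzelà–Ascoli and $\rho_K=1/f$.

(b) Let $\nabla_{\mathbb S}$ be the spherical gradient. The extension of a Lipschitz function $f$ on $\mathbb S$ is 1-Lipschitz exactly when

$$f^2+|\nabla_{\mathbb S}f|^2\le1\quad\text{a.e.} \tag{7}$$

This holds for $f=\cos\theta$ if $|\nabla_{\mathbb S}\theta|\le1$. Conversely, assume (7) and let $0<c<1$. The function $\arccos(cf)$ is Lipschitz, with squared gradient $c^2|\nabla_{\mathbb S}f|^2/(1-c^2f^2)\le1$. Let $c\uparrow1$.

(c) Euler's identity gives $\langle\nabla f(x),x/|x|\rangle=f(x/|x|)\ge a$ almost everywhere. Thus $|\nabla(f-a|x|)|^2\le1-2a^2+a^2=1-a^2$. ∎

**Lemma 2.** *For $\lambda>0$, the functional $J_\lambda$ has a unique admissible minimizer $f_\lambda$. It depends continuously on $\lambda$, and*

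$$\lambda(\operatorname{vol}(f_\lambda)-\kappa_d)\le|\mu|(\mathbb S). \tag{8}$$

*An admissible $f$ equals $f_\lambda$ if and only if $\eta=\mu-\lambda f^{-d-1}\sigma$ satisfies*

$$\int(f'-f)\,d\eta\ge0\quad\text{for all admissible }f'. \tag{9}$$

*Proof.* Any $f$ with $J_\lambda(f)\le J_\lambda(B^d)$ satisfies the bound (8), so Lemma 1(a) gives existence. Taylor's formula for $s\mapsto s^{-d}/d$ gives

$$J_\lambda(f')-J_\lambda(f)=\int(f'-f)\,d\eta+\frac{\lambda(d+1)}2\int\xi^{-d-2}(f'-f)^2\,d\sigma, \tag{10}$$

where $\xi(u)\le1$ lies between $f(u)$ and $f'(u)$. So (9) implies that $f$ is the unique minimizer. Conversely, if $f$ is a minimizer, apply (10) to $f+s(f'-f)$ and let $s\downarrow0$ to get (9).

If $\lambda_j\to\lambda>0$, the functions $f_{\lambda_j}$ stay in a compact set by (8). Every limit point minimizes $J_\lambda$, which proves continuity. ∎

### A.2 Proofs for Section 2

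**Proof of Theorem 1.** (a) Let $M_\lambda$ be the body with gauge $f_\lambda$. We show that $M_\lambda=K_\lambda$.

Suppose $x\in M_\lambda$, and take $K=M_\lambda$ in (2). Any $L$ in the infimum has smaller volume than $K$ and satisfies $J_\lambda(L)\ge J_\lambda(K)$. So every quotient is at least $\lambda$, and $w_*(x)\ge\lambda$.

Suppose $x\notin M_\lambda$. By continuity, $x\notin M_{\lambda'}$ for some $\lambda'\in(0,\lambda)$. Given $K\ni x$, take $L=K\cap M_{\lambda'}$. Both $F$ and $\operatorname{vol}$ are integrals of pointwise functions of the gauge, so

$$J_{\lambda'}(L)-J_{\lambda'}(K)=J_{\lambda'}(M_{\lambda'})-J_{\lambda'}(K\cup M_{\lambda'})\le0.$$

The quotient for this $L$ is at most $\lambda'$. Hence $w_*(x)\le\lambda'<\lambda$.

(b) The feasible set of (1) contains a ball and is compact, so a solution exists. The function $\lambda\mapsto\operatorname{vol}(K_\lambda)$ is continuous. It tends to $\kappa_d$ as $\lambda\to\infty$ by (8), and to $v_c$ as $\lambda\downarrow0$ by monotone convergence. So for $v\in(\kappa_d,v_c)$, some $K_\lambda$ has volume $v$. If $K\ne K_\lambda$ and $\operatorname{vol}(K)\le v$, then

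$$F(K)\ge J_\lambda(K)-\lambda v>J_\lambda(K_\lambda)-\lambda v=F(K_\lambda).$$

(c) Suppose $K$ minimizes $F$ over $\mathcal S^d(1)$. Then

$$F(K\cap K_\lambda)=F(K_\lambda)+F(K)-F(K\cup K_\lambda)\le F(K_\lambda).$$

Thus $J_\lambda(K\cap K_\lambda)\le J_\lambda(K_\lambda)$, and $K_\lambda\subseteq K$ by uniqueness. So $K$ contains the closure of $\{w_*>0\}$, and $v_c<\infty$.

Conversely, suppose $v_c<\infty$. By Lemma 1(a), the functions $f_\lambda$ decrease uniformly to an admissible $f_0$ as $\lambda\downarrow0$. Its body is the closure of $\bigcup_\lambda K_\lambda$ and has volume $v_c$. Letting $\lambda\downarrow0$ in $J_\lambda(f_\lambda)\le J_\lambda(f)$ gives $F(f_0)\le F(f)$ for every admissible $f$.

(d) By (c), it suffices to rule out an admissible minimizer $f$ of $F$. Since $f/2$ is admissible, $F(f)\le0$.

Suppose $F(f)=0$. For smooth $g$ on $\mathbb S$ and small $s>0$, both $f/2\pm sg$ are admissible. Hence $\int g\,d\mu=0$ for all such $g$, contrary to $\mu\ne0$.

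So $F(f)<0$. The function in Lemma 1(c) then has loss $(F(f)-a\Delta)/\sqrt{1-a^2}<F(f)$, a contradiction. ∎

**Proof of Theorem 2.** Put $f=\cos\theta$. We show that (9) is equivalent to (i) and (ii).

Assume (9). Let $\varphi:(\mathbb S,\angle)\to\mathbb R$ be 1-Lipschitz, and put $\theta_s=(1-s)\theta+s\varphi$. For small $s>0$, the function $\cos\theta_s=\cos|\theta_s|$ is admissible. Differentiating (9) at $s=0$ gives

$$\int\varphi\sin\theta\,d\eta\le\int\theta\sin\theta\,d\eta.$$

Taking $\varphi=\theta\pm1$ shows that the measures $\sin\theta\cdot\eta^\pm$ have equal mass. By Kantorovich–Rubinstein duality [20], the minimal transport cost between them is attained and equals the supremum of the left side. An optimal coupling $\pi$ therefore satisfies $\int\angle(u,u')\,d\pi=\int(\theta(u)-\theta(u'))\,d\pi$. Since $\theta$ is 1-Lipschitz, (ii) follows.

For (i), let $E\subseteq\{\theta=0\}$ be compact and nonempty. Now put $\theta_s=\max\{\theta,\ s-\angle(\cdot,E)\}$. The functions $(\cos\theta-\cos\theta_s)/(1-\cos s)$ take values in $[0,1]$ and tend pointwise to $\mathbf 1_E$ as $s\downarrow0$. Their $\eta$-integrals are nonpositive by (9). So $\eta(E)\le0$, and inner regularity gives (i).

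Conversely, assume (i) and (ii), with coupling $\pi$. For $\pi$-almost every pair we have $\theta(u')>0$. By (ii), we can choose orthonormal coordinates in a plane containing $u$ and $u'$ such that

$$u=(\cos\theta(u),\sin\theta(u)),\qquad u'=(\cos\theta(u'),\sin\theta(u')).$$

The points $x=u/\sin\theta(u)$ and $x'=u'/\sin\theta(u')$ both have second coordinate 1. Their first coordinates are $f(x)$ and $f(x')$, so $f(x')-f(x)=|x'-x|$.

Let $f'$ be admissible and $g=f'-f$. Since $f'$ is 1-Lipschitz, $g(x)\ge g(x')$. Therefore

$$\int_{\{\theta>0\}}g\,d\eta=\int\big(g(x)-g(x')\big)\,d\pi\ge0.$$

On $\{\theta=0\}$ we have $g\le0$ and $\eta\le0$. This proves (9).

For Remark 5, note that $\theta$ has unit slope along the whole arc from $u'$ to $u$. In the coordinates above, the corresponding points of $\partial K$ are $(1,\tan\theta)$. They lie on a line tangent to $B^d$. ∎

**Proof of Corollary 1.** Here $0<F\le F(B^d)$ on $\mathcal S^d(1)$. Comparison with large balls shows that $J_\lambda(K_\lambda)\to0$ as $\lambda\downarrow0$. So the continuous function $d\lambda\operatorname{vol}(K_\lambda)-F(K_\lambda)$ tends to $0$ as $\lambda\downarrow0$. It tends to $\infty$ as $\lambda\to\infty$, so the required $\lambda$ exists. For this $\lambda$, the measure $\eta$ in (9) satisfies $\int f_\lambda\,d\eta=-\varepsilon$.

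The penalized objective is homogeneous under dilation, so we may compare bodies of volume $\operatorname{vol}(K_\lambda)$. Let $K$ be such a body, and let its gauge $f$ have Lipschitz constant $\ell<\infty$. Applying (9) to $f/\ell$, and then (6), gives

$$F(K)+\varepsilon\ell\ge\lambda\int f\rho_{K_\lambda}^{d+1}\,d\sigma\ge d\lambda\operatorname{vol}(K_\lambda)=F(K_\lambda)+\varepsilon\ge F(K_\lambda)+\varepsilon\operatorname{Lip}(f_\lambda).$$

The second inequality is strict unless $K=K_\lambda$. ∎

### A.3 Proofs for Section 3: upper bounds

From now on $m=d-1$. The constants $c,C>0$ may change from line to line. They depend only on $d$ and $v$, and also on $\Delta_0$ in Theorem 4.

**Proof of (4) and (5).** Write $K_*=K_\lambda$, with gauge $f$. Testing (9) with $f-a|x|$ gives $\eta(\mathbb S)\le0$. Thus

$$\Delta\le\lambda\int f^{-d-1}\,d\sigma\le\lambda Rdv. \tag{11}$$

Let $K$ have volume $v$ and gauge $f+g$. By (9)–(11), $F(K)-F(K_*)\ge c\Delta\|g\|_2^2$. Since $g$ is 2-Lipschitz, $|g|\ge\|g\|_\infty/2$ on a cap of radius $\|g\|_\infty/4$. So $\|g\|_2^2\ge c\|g\|_\infty^{d+1}$, and Lemma 1(a) gives (4).

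On $\mathcal S^d(1)$, the losses of the two pairs differ by at most the sum of the two Wasserstein distances. So $F(K_*')-F(K_*)$ is at most twice that sum, which gives (5). ∎

The next lemma is the key to localization.

**Lemma 3 (Exchange).** *Let $f=\cos\theta$ and $f'=\cos\theta'$ be admissible, with angle functions $\theta$ and $\theta'$, and let $t\ge0$. Put $\beta=\max\{\theta',\theta-t\}$ and $g=\cos\theta'-\cos\beta\ge0$. Then $f'-g$ and $f+g$ are both admissible.*

*Proof.* The function $f'-g=\cos\beta$ is admissible by Lemma 1(b). The function $f+g$ is positive and Lipschitz, so it remains to check (7).

On $\{\theta-\theta'\le t\}$ we have $g=0$, and hence $\nabla_{\mathbb S}g=0$ almost everywhere on that set. On the open complement, $\theta'<\beta=\theta-t\le\theta$ and $\nabla_{\mathbb S}\beta=\nabla_{\mathbb S}\theta$. So there $|\nabla_{\mathbb S}(f+g)|\le\sin\theta-\sin\beta+\sin\theta'$, and

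$$(f+g)^2+|\nabla_{\mathbb S}(f+g)|^2\le|e^{i\theta}-e^{i\beta}+e^{i\theta'}|^2=1-8\sin\tfrac{\theta-\beta}2\,\sin\tfrac{\beta-\theta'}2\,\cos\tfrac{\theta-\theta'}2\le1.\qquad∎$$

Let $\widehat\mu$ and $\widehat F$ be the empirical versions of $\mu$ and $F$, and put $\nu=\widehat\mu-\mu$. Write $\|g\|_{H^1}^2=\|g\|_2^2+\|\nabla_{\mathbb S}g\|_2^2$.

**Lemma 4.** *Let $m\ge3$ and $0<h\le1$, and let the pair of distributions lie in $\mathcal P$. There are random variables $Y,Z\ge0$ with $\mathbb EY\le C$ and $\mathbb EZ^2\le Ch^{2-m}/N$ such that, for all Lipschitz $g$ on $\mathbb S$,*

$$\Big|\int g\,d\nu\Big|\le Yh\operatorname{Lip}(g)+Z\|g\|_{H^1}.$$

*Proof.* Let $\phi_{\ell j}$ be an orthonormal basis of real spherical harmonics, with Laplace eigenvalues $\gamma_\ell=\ell(\ell+m-1)$. Let $H_s$ be the heat semigroup, with kernel $k_s$. Linear functions have eigenvalue $m$, so

$$\int|u-u'|^2k_s(u,u')\,d\sigma(u')=2(1-e^{-ms})\le2ms.$$

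Hence $\|g-H_{h^2}g\|_\infty\le Ch\operatorname{Lip}(g)$. Take $Y=C|\nu|(\mathbb S)$, which has bounded mean.

By Cauchy–Schwarz, $|\int H_{h^2}g\,d\nu|\le Z\|g\|_{H^1}$, where

$$Z^2=\sum_{\ell,j}\frac{e^{-2h^2\gamma_\ell}}{1+\gamma_\ell}\Big(\int\phi_{\ell j}\,d\nu\Big)^2.$$

The addition theorem gives $\sum_j\phi_{\ell j}^2\le C(1+\ell)^{m-1}$ on $\mathbb S$. With the second moment bound, this yields $\mathbb E\sum_j(\int\phi_{\ell j}\,d\nu)^2\le C(1+\ell)^{m-1}/N$. Finally, $\sum_\ell(1+\ell)^{m-3}e^{-2h^2\ell^2}\le Ch^{2-m}$. ∎

**Proof of the upper bound in Theorem 4.** Let $\epsilon$ be the supremum of $|\int f\,d\nu|$ over admissible $f$. Lemma 4 with $h=N^{-1/m}$ gives $\mathbb E\epsilon\le CN^{-1/m}$.

Fix a small constant $\epsilon_0\le\Delta_0/2$. Since $\delta(\widehat K,K_*)\le R$, the event $\{\epsilon>\epsilon_0\}$ contributes at most $CN^{-1/m}$ to the risk. We work on its complement, where $\widehat\mu(\mathbb S)\ge\Delta_0/2$. By Theorem 1, $K_*$ minimizes $F+\lambda\operatorname{vol}$ and $\widehat K$ minimizes $\widehat F+\widehat\lambda\operatorname{vol}$, for some $\lambda,\widehat\lambda>0$. We have $\lambda,\widehat\lambda\ge c$ by (11), and $\lambda\le C$ by (8).

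*Step 1: the multipliers are close.* Let $\theta_*$ be the angle function of $K_*$, so that $\theta_*\le\arccos(1/R)$. For $|t|$ below a small constant, $f^t=\cos(\theta_*+t)$ is admissible and bounded below by a constant. So $V(t)=\operatorname{vol}(f^t)$ and $j(t)=J_\lambda(f^t)$ have second derivatives bounded by $C$. Since $j$ is minimal at $0$, we have $j(t)-j(0)\le Ct^2$.

With $\rho=\rho_{K_*}\ge1$, the inequality $\sin\theta_*\ge1-\cos\theta_*$ gives

$$V'(0)=\int\sin\theta_*\,\rho^{d+1}\,d\sigma\ge\int(\rho-1)\rho^d\,d\sigma\ge\frac1d\int(\rho^d-1)\,d\sigma=v-\kappa_d.$$

Optimality of $\widehat K$, and then of $K_*$, gives

$$F(f^t)+\epsilon+\widehat\lambda V(t)\ge\widehat F(\widehat K)+\widehat\lambda v\ge F(K_*)-\epsilon+\widehat\lambda v.$$

Therefore $(\lambda-\widehat\lambda)(V(t)-v)\le Ct^2+2\epsilon$. Using both signs of $t$, we get $|\lambda-\widehat\lambda|\le C(t+\epsilon/t)$ for all $t>0$ below a small constant. If $\epsilon_0$ is small enough, it follows that

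$$|\lambda-\widehat\lambda|\le C\sqrt\epsilon. \tag{12}$$

*Step 2: a localized inequality.* Let $f=\cos\theta$ and $f'=\cos\theta'$ be the gauges of $K_*$ and $\widehat K$, in either order. Let $\lambda_1$ and $\lambda_2$ be their respective multipliers. Put

$$\psi=\theta-\theta',\qquad U_t=\{\psi>t\},\qquad\omega=\sin^2\theta\cdot\sigma.$$

For $t>0$, take $g$ from Lemma 3. It vanishes off $U_t$. Test (9) for $f$ with $f+g$, test (9) for $f'$ with $f'-g$, and add. This gives

$$\int g\,\big(\lambda_1f^{-d-1}-\lambda_2(f')^{-d-1}\big)\,d\sigma\le\Big|\int g\,d\nu\Big|. \tag{13}$$

Concavity and monotonicity of the sine give

$$\tfrac12(b-a)\sin b\le\cos a-\cos b\le(b-a)\sin b\qquad(0\le a\le b\le\pi/2). \tag{14}$$

On $U_t$ we have $\theta\ge\psi>t$, so $f'-f\ge\frac12\psi\sin\theta\ge t^2/\pi$. Suppose $t\ge C_1\epsilon^{1/4}$, with $C_1$ a large constant. By (12), on $U_t$,

$$\lambda_1f^{-d-1}-\lambda_2(f')^{-d-1}\ge c(f'-f)-C\sqrt\epsilon\ge c'\psi\sin\theta.$$

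Also $\sin(\theta-t)\ge(1-t/\theta)\sin\theta\ge(1-t/\psi)\sin\theta$ on $U_t$. So (14) gives

$$g\ge\tfrac12(\psi-t)\sin(\theta-t)\ge\frac{(\psi-t)^2}{2\psi}\sin\theta.$$

The left side of (13) is therefore at least $c\int(\psi-t)_+^2\,d\omega$.

For the right side, $g$ is 2-Lipschitz, and both $g$ and $|\nabla_{\mathbb S}g|$ are at most $2\sin\theta\cdot\mathbf 1_{U_t}$ almost everywhere. Apply Lemma 4, with a deterministic $h$ chosen in Step 4. For $t'>t\ge C_1\epsilon^{1/4}$ we obtain

$$(t'-t)^2\,\omega(U_{t'})\le C\big(Yh+Z\,\omega(U_t)^{1/2}\big). \tag{15}$$

*Step 3: iteration.* Fix $t>0$ with $t\ge C_1\epsilon^{1/4}$. Put $a_k=\omega(U_{(1+2^{-k})t})$ and $T=Yh/t^2+Z^2/t^4$. By (15) and Young's inequality,

$$a_k\le C4^kt^{-2}\big(Yh+Za_{k+1}^{1/2}\big)\le\tfrac1{32}a_{k+1}+C16^kT.$$

The sequence $(a_k)$ is bounded, so iterating gives $\omega(U_{2t})=a_0\le CT$.

*Step 4: the uniform bound.* Let $\Gamma=\max_{\mathbb S}(f'-f)$ be attained at $u$, and suppose $\Gamma>4t$. By (14), $\Gamma\le\psi(u)\sin\theta(u)$. On the cap of radius $\psi(u)/4$ about $u$, we have $\psi\ge\psi(u)/2>2t$ and $\theta\ge\frac34\theta(u)$. Since $m\ge2$,

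$$\omega(U_{2t})\ge c\,\psi(u)^m\sin^2\theta(u)\ge c\,\Gamma^m.$$

So in all cases $\Gamma\le4t+CT^{1/m}$. This holds for both orders of $f$ and $f'$.

Take $s=N^{-1/(m(m+1))}$, $h=s^{m+2}$ and $t=s+C_1\epsilon^{1/4}$. Then

$$\delta(\widehat K,K_*)\le C\Big(s+\epsilon^{1/4}+\big(Ys^m+Z^2s^{-4}\big)^{1/m}\Big).$$

Here $\mathbb EZ^2\le Cs^{(m+2)(2-m)+m(m+1)}=Cs^{m+4}$. Also $\mathbb E\epsilon^{1/4}\le CN^{-1/(4m)}\le Cs$, because $m+1\ge4$. Jensen's inequality now gives $\mathbb E\,\delta(\widehat K,K_*)\le Cs$. ∎

### A.4 Proofs for Section 3: lower bounds

We use the following consequence of the lower bound for tolerant uniformity testing in [3, Theorem 1.1 and Corollary 3.2]; see also [19].

> There is an absolute constant $\zeta\in(0,1]$ with the following property. For each $\tau\in(0,\zeta)$ there is a $c_\tau>0$ such that, for large $M$, at least $c_\tau M/\log M$ samples from a distribution $q$ on $M$ points are needed to distinguish $\|q-\mathrm{unif}\|_1\le\tau$ from $\|q-\mathrm{unif}\|_1\ge\zeta$ with success probability $4/5$.

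One construction, valid for all $d\ge2$, proves both remaining claims.

*The points.* Let $a=(\kappa_d/v)^{1/d}\in(0,1)$, so that the gauge $a|x|$ has volume $v$. Put $b=\sqrt{1-a^2}$ and $u_0=ae_1+be_d$. Let $\Lambda\ge1$ be a constant to be fixed in Lemma 5, and let $k$ be a large integer. Set

$$M=k^m,\qquad r=(2\Lambda k)^{-1/d},\qquad h=\frac r{2k}=\Lambda r^{d+1}.$$

For $i\in\{0,\dots,k-1\}^m$, define

$$x_i=u_0+re_1+2h\sum_{j=1}^mi_je_j,\qquad y_i=x_i+he_1.$$

These $2M$ points are $h$-separated, lie within $Cr$ of $u_0$, and lie in the hyperplane $\langle x,e_d\rangle=b$. Their directions are $ch$-separated, because $u\mapsto bu/\langle u,e_d\rangle$ is Lipschitz near $u_0$. On their convex hull $Q$, for large $k$,

$$\langle x,e_1\rangle-a|x|=b^2\langle x-u_0,e_1\rangle+O(r^2)\in[0,2r].$$

*The reference body.* For $p\ne0$ and $0<s\le1$, the function

$$\chi_{p,s}(x)=\tfrac{1-a}2\big(s|x|-\operatorname{dist}(x,\mathbb R_+p)\big)_+$$

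is homogeneous and $(1-a)$-Lipschitz. Take $\chi=\chi_{u_0,C_0r}$, with the constant $C_0$ large enough that $\chi\ge2r$ on $Q$. Then

$$f_1(x)=\max\big\{a|x|,\ \min\{\langle x,e_1\rangle,\ a|x|+\chi(x)\}\big\}$$

is admissible and equals $\langle x,e_1\rangle$ on $Q$. On $\mathbb S$, the difference $f_1-a$ lies in $[0,Cr]$ and vanishes outside a cap of radius $Cr$. Thus $v-Cr^d\le\operatorname{vol}(f_1)\le v$.

Multiplying $f_1$ by a factor in $[1-Cr^d,1]$ gives an admissible $f_0$ of volume $v$, with

$$\|f_0-f_1\|_\infty\le Cr^d,\qquad\|f_0-a\|_2^2\le Cr^{d+1}.$$

Let $L_0$ be its body. Let $P$ be the probability measure proportional to $f_0^{-d-1}\sigma$, and put $F_0(f)=\frac12\int f\,dP$. For this loss, $\eta=0$ at $f_0$, with a positive multiplier bounded by $C$. By (10), $f_0$ minimizes $F_0$ among admissible functions of volume at most $v$, and

$$F_0(a|\cdot|)\le F_0(f_0)+Cr^{d+1}. \tag{16}$$

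*The distributions.* For a probability vector $q=(q_i)$, put $z_i=q_i-1/M$ and

$$\mathcal D_r^q=\tfrac12P+\tfrac14\sum_i\big(q_i\delta_{x_i}+\tfrac1M\delta_{y_i}\big),\qquad\mathcal D_n^q=\tfrac12\delta_0+\tfrac14\sum_i\big(\tfrac1M\delta_{x_i}+q_i\delta_{y_i}\big).$$

The loss of this pair is

$$F_q(f)=F_0(f)+\tfrac14\sum_iz_i\big(f(x_i)-f(y_i)\big).$$

For large $k$, the pair is supported in $\sqrt2B^d$ and has $\Delta\ge(1-h)/2\ge1/3$. So it lies in $\mathcal P$. Let $K^q$ be its optimal body.

**Lemma 5.** *There are constants $\Lambda,c_2,C_2>0$ such that, for all large $k$ and all $q$:*

*(a) $\delta(K^q,L_0)\le C_2\|z\|_1^{1/(d+1)}r$;*

*(b) if $\|z\|_1\ge\zeta$, then $\delta(K^q,L_0)\ge c_2r$.*

*Proof.* We begin with (b). The constants in the construction do not depend on $\Lambda$. Let $f$ be the gauge of $K^q$, and put $\xi=\|f-f_1\|_\infty$.

First we bound $F_q(f)$ from below. Since $f$ is 1-Lipschitz, $\varphi(x)=\langle x,e_1\rangle-f(x)$ is nondecreasing in the direction $e_1$. Also $|\varphi|\le2\xi$ on $Q$. The segments $[x_i,y_i]$ are disjoint and lie on $M/k$ lines parallel to $e_1$. So the nonnegative increments $\varphi(y_i)-\varphi(x_i)$ sum to at most $4\xi M/k$. Using $\sum_iz_i=0$ and $z_i\ge-1/M$, we get

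$$\sum_iz_i\big(f(x_i)-f(y_i)\big)=\sum_iz_i\big(\varphi(y_i)-\varphi(x_i)\big)\ge-4\xi/k.$$

Hence

$$F_q(f)\ge F_0(f_0)-\xi/k. \tag{17}$$

Next we build a competitor. Let $G=\max_{i:z_i<0}\chi_{x_i,c_0h}$, with $c_0$ a small constant. Then $G(x_i)\ge ch$ when $z_i<0$. By the separation of directions, $G$ vanishes at all other $x_i$ and at all $y_i$. On $\mathbb S$ it is at most $h$ and is supported in a cap of radius $Cr$, so $F_0(G)\le Chr$.

The function $f_2=a|x|+G$ is admissible and has volume at most $v$. We have $|x_i|-|y_i|=-ah+O(rh)$, while $\sum_iz_i=0$ and $\sum_{z_i<0}|z_i|=\|z\|_1/2$. Together with (16), this gives

$$F_q(f_2)\le F_0(f_0)+Cr^{d+1}+Crh-c\zeta h.$$

Recall that $r^{d+1}=h/\Lambda$. Fix $\Lambda$ large, and then take $k$ large. We obtain $F_q(f_2)\le F_0(f_0)-c'h$.

By Theorem 1(b), $F_q(f)\le F_q(f_2)$. So (17) gives $\xi\ge c'hk=c'r/2$. Since $\|f_0-f_1\|_\infty\le Cr^d$ and $d\ge2$, part (b) follows from Lemma 1(a).

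For (a), we have $|F_q-F_0|\le h\|z\|_1/4$ on admissible functions. So $F_0(K^q)-F_0(L_0)\le h\|z\|_1/2$. Apply (4) to $F_0$, which has $\Delta=1/2$, and use $h=\Lambda r^{d+1}$. ∎

**Proof of sharpness in Theorem 3.** Let $q$ be a point mass, so that $\|z\|_1\ge1\ge\zeta$. Let $\mathcal D_n'$ be obtained from $\mathcal D_n^q$ by interchanging each $x_i$ with $y_i$. The pair $(\mathcal D_r^q,\mathcal D_n')$ has loss $F_0$ and optimal body $L_0$. We have $W_1(\mathcal D_n^q,\mathcal D_n')\le h$, while Lemma 5(b) gives $\delta(K^q,L_0)\ge c_2(h/\Lambda)^{1/(d+1)}$. Let $k\to\infty$, so that $h\to0$. ∎

**Proof of the lower bound in Theorem 4.** Fix $\tau\in(0,\zeta)$ with $C_2\tau^{1/(d+1)}\le c_2/3$. Take $k=\lceil(C_3N\log N)^{1/m}\rceil$, with $C_3$ large enough that $c_\tau M/\log M>2N$ for large $N$. Then $r\ge c(N\log N)^{-1/(d(d-1))}$.

Suppose an estimator $\widetilde K$ had risk at most $c_2r/15$ throughout $\mathcal P$. From $2N$ samples of $q$ we can simulate $N$ samples from each of $\mathcal D_r^q$ and $\mathcal D_n^q$, and then compute $\widetilde K$. By Markov's inequality, $\delta(\widetilde K,K^q)<c_2r/3$ with probability at least $4/5$.

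On that event, Lemma 5 shows that $\delta(\widetilde K,L_0)$ is below $2c_2r/3$ if $\|z\|_1\le\tau$, and above $2c_2r/3$ if $\|z\|_1\ge\zeta$. This is a tolerant uniformity test with fewer than $c_\tau M/\log M$ samples, a contradiction. Hence every estimator has worst-case risk at least $c_2r/15$. ∎
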